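\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Low-rank mixing processes and the limits of model selection\\
for Markov random fields on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct sequences of uniformly distributed vectors in $\{0,1\}^d$, with
$d$ arbitrary, that are $\rho$-mixing at rate $\ell^{-a}$ although, with
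probability tending to one, their first $n$ terms span at most
$\kappa a\log_2^2n$ dimensions modulo~2. Every $\kappa>1/2$ is possible and no
$\kappa<1/2$ is. We apply these sequences to the selection of the graph of a
binary Markov random field, with edges of a fixed minimal strength, from
identically distributed observations that are strongly mixing at the same
rate. On $n^b$ vertices with $b>a/2$, the global pseudo-likelihood estimator of
Leonardi and Severino with penalty $c\log n$ is inconsistent for every $c$. For
true graphs of bounded degree, the critical exponent of a power penalty is
$1-(1+o(1))a/(2b)$ as $b\to\infty$. For maximal degree $\Delta=o(\log d)$, the
minimax sample size satisfies $\log_2n\sim\sqrt{2(\Delta+1)(\log_2d)/a}$. The
examples attaining these constants are not stationary. For stationary processes
we prove the same lower bounds with $a$ replaced by $1.16a$ in the thresholds.
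\end{abstract}

\section{Introduction}

Let $X^{(1)},\dots,X^{(n)}$ be dependent random vectors in $\{0,1\}^d$ with a
common distribution $\pi$, and let $G^*$ be the conditional dependence graph of
$\pi$. This work asks how large $n$ must be, and how heavily a candidate graph
must be penalized, if $G^*$ is to be recovered when $d$ is large and only a
mixing rate is known about the dependence in time.

Much is known for independent observations. Graphs of bounded degree with edges
of fixed strength can be recovered from $O(\log d)$ observations
\citep{bms2013}, and this order is necessary \citep{sw2012}. Penalties of
logarithmic size give consistent neighborhood estimators
\citep{bd2015,lcf2023}, as they do for a single realization of a field on a
lattice \citep{ct2006}. For dependent observations, \citet{ls2023} proposed to
maximize, over all graphs $G$, the log pseudo-likelihood minus a penalty, which
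for binary variables is $\lambda_n\sum_v2^{|G(v)|}$. Their theorem states that,
for fixed $d$, every choice $\lambda_n=c\log n$ is strongly consistent under
$\psi$-mixing at rate $O(\ell^{-1-\epsilon})$. They regard stationarity as a
notational convenience, and they propose graphs that grow with the sample as a
subject for further study.

For fixed $d$ the choice of mixing coefficient matters little. Their argument
needs only a law of the iterated logarithm for bounded variables, which holds
for stationary strongly mixing ($\alpha$-mixing) sequences at the same rate
\citep{rio1995}. For growing $d$ the choice does matter. If the process consists
of $d$ independent copies of one sequence, its $\psi$-coefficients either vanish
or grow exponentially with $d$, and its $\beta$-coefficients also deteriorate
\citep[see][]{hw2019}. Its maximal correlation coefficients $\rho(\ell)$, which
dominate $\alpha(\ell)$, do not depend on $d$
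\citep[Theorem~5.1]{bradley2005}. We therefore work with $\alpha$ and $\rho$.
The literature on high-dimensional time series gives sufficient conditions for
controlling polynomially many averages under polynomial mixing rates
\citep{bgs2024}, and many more under subexponential rates
\citep{ccw2024,hill2025}. We are not aware of a lower bound for graph selection
in this setting beyond those for independent data.

Our main contribution is an example. For every $a>0$ and every $d$ we construct
a process with $\rho(\ell)\le\ell^{-a}$ such that each observation is uniform on
$\{0,1\}^d$, while the $d\times n$ data matrix has rank only about
$\frac a2\log_2^2n$ modulo~2. The true graph is empty. Yet, as soon as the
number of sets of $k$ vertices is much larger than $2^{\rm rank}$, one of these
sets has even parity at every time in the sample and looks like a clique. A
process made of independent components would offer about $d$ opportunities for
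an atypical sample path. Here all $\binom dk$ sets offer one, for all $k$ at
once.

There are two consequences. We state them for identically distributed
observations with $\alpha(\ell)\le\ell^{-a}$ and for edges of fixed minimal
strength. First, when the maximal degree is $\Delta=o(\log d)$, the minimax
sample size satisfies
\[
\log_2 n\;\sim\;\sqrt{\frac{2(\Delta+1)\log_2d}{a}}\,,
\]
whereas $2^{O(\Delta)}\log d$ independent observations suffice. Second, on
$d=n^b$ vertices the estimator of \citet{ls2023} with $\lambda_n=n^{1-\gamma}$
fails whenever $\gamma>a/(2b)$. For true graphs of bounded degree this bound on
$\gamma$ is asymptotically exact as $b\to\infty$. In particular no penalty
$c\log n$ works when $b>a/2$, although one with $c$ large works for independent
data whatever $b$ is. The process that attains these constants is not
stationary. A stationary version gives the same lower bounds with $a$ replaced
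by $1.16a$ in the thresholds. These results do not contradict the theorem of
\citet{ls2023}, in which $d$ is fixed.

Section~2 introduces the class of graphical models. Section~3 describes the
low-rank process and states its properties, together with an auxiliary bound on
empirical frequencies. Section~4 states and proves the two theorems on graph
selection. The longer proofs for Section~3 are in the Appendix.

\section{Markov random fields of bounded degree}

Throughout, $\log$ is the logarithm in base~2 and $\ln$ is the natural
logarithm. The vertex set is $V=\{1,\dots,d\}$, and we identify the alphabet
$\{0,1\}$ with the field $\F$ of two elements.

Let $X$ have a strictly positive distribution $\pi$ on $\F^d$. For each $v$
there is a smallest set $G^*(v)\subset V\setminus\{v\}$ such that the law of
$X_v$ given $X_{V\setminus\{v\}}$ depends only on $X_{G^*(v)}$. These sets are
the neighborhoods of an undirected graph $G^*$ \citep{lauritzen1996}. We write
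$H(v|W)$ for the conditional entropy of $X_v$ given $X_W$, and $I$ for mutual
information.

\begin{definition}
For $1\le\Delta<d$ and $0<\theta<1$, the class $\mathcal M(d,\Delta,\theta)$
consists of the strictly positive distributions on $\F^d$ whose graph has
maximal degree at most $\Delta$ and such that
$I(X_u;X_v\,|\,X_{V\setminus\{u,v\}})\ge\theta$ for every edge $\{u,v\}$.
\end{definition}

For $\pi$ in this class and $W\subset V\setminus\{v\}$,
\begin{equation}\label{gap}
H(v|W)-H(v|G^*(v))\quad
\begin{cases}=0&\text{if }W\supset G^*(v),\\ \ge\theta&\text{otherwise.}\end{cases}
\end{equation}
Indeed, if $u\in G^*(v)\setminus W$, then
$H(v|W)\ge H(v|V\setminus\{u,v\})\ge H(v|V\setminus\{v\})+\theta$.

The class contains the uniform distribution, whose graph is empty. It also
contains the noisy parities
\begin{equation}\label{parity}
\pi_B(x)=2^{-d}\bigl(1+\vartheta(-1)^{\sum_{v\in B}x_v}\bigr),
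\qquad B\subset V,\quad |B|=\Delta+1,
\end{equation}
where $\vartheta\in(0,1)$ is chosen so that a bit with mean $(1+\vartheta)/2$
has entropy $1-\theta$. The graph of $\pi_B$ is the clique on $B$, and each edge
has conditional mutual information $\theta$. For independent data these
distributions are a familiar computational obstacle \citep[see][]{km2017}.
Under mixing they become a statistical one.

\section{Vector-valued mixing processes of low rank}

Superscripts denote time and subscripts denote vertices, so that $X_v^{(1:n)}$
is the trajectory of vertex $v$. For a process $\{X^{(i)}\colon i\ge1\}$ let
\[
\alpha(\ell)=\sup|\P(A\cap A')-\P(A)\P(A')|,\qquad
\rho(\ell)=\sup|\operatorname{Corr}(f,g)|.
\]
The suprema run over all $m$, over events $A$ and square integrable variables
$f$ determined by $X^{(1:m)}$, and over $A'$ and $g$ determined by
$\{X^{(i)}\colon i\ge m+\ell\}$. We have $\alpha(\ell)\le\rho(\ell)$. Neither
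coefficient increases if a function is applied to each observation. The
coefficient $\rho(\ell)$ also does not increase if independent noise is added at
each time, as one sees by replacing $f$ and $g$ with their averages over the
noise.

We denote by $\mathcal C_a(d,\Delta,\theta)$ the class of processes that satisfy
$\alpha(\ell)\le\ell^{-a}$ for all $\ell\ge1$ and whose terms have a common
distribution in $\mathcal M(d,\Delta,\theta)$.

\begin{theorem}\label{thm:rank}
Let $a>0$ and $\kappa>1/2$. For every $d$ there is a process
$\{Y^{(i)}\colon i\ge1\}$ in $\F^d$ with the following properties.
\begin{enumerate}
\item[(i)] Each $Y^{(i)}$ is uniform on $\F^d$, and $\rho(\ell)\le\ell^{-a}$ for
all $\ell\ge1$.
\item[(ii)] For each $n$ there is a random subspace $C_n\subset\F^n$, whose law
does not depend on $d$, given which the trajectories
$Y_1^{(1:n)},\dots,Y_d^{(1:n)}$ are independent and uniform on $C_n$.
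\item[(iii)] $\P(\dim C_n\le\kappa a\log^2n)\to1$ as $n\to\infty$.
\end{enumerate}
If $\kappa\ge0.58$, the process can be taken stationary.
\end{theorem}

By (ii), the span of $Y^{(1)},\dots,Y^{(n)}$ has dimension at most $\dim C_n$.
We describe the construction here and estimate its mixing rate in the Appendix.

Let $\F^\infty$ be the space of finitely supported binary sequences. A
\emph{flag} is a chain of subspaces $F_0\subset F_1\subset\cdots$ with
$\dim F_s=s$ and union $\F^\infty$. The \emph{depth} of a vector $y\ne0$ is the
least $s$ with $y\in F_s$. There are $2^{s-1}$ vectors of depth $s$. Fix a flag
$F^{(0)}$ and independent positive integer random variables $D_1,D_2,\dots$. At
time $i$, draw $w_i$ uniformly among the vectors of depth $D_i$ in $F^{(i-1)}$
and move it to the front:
\[
F^{(i)}_s=\begin{cases}
F^{(i-1)}_{s-1}+\langle w_i\rangle&\text{if }1\le s\le D_i,\\
F^{(i-1)}_s&\text{if }s>D_i.\end{cases}
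\]
Let $\xi_1,\dots,\xi_d\colon\F^\infty\to\F$ be linear maps whose values on the
standard basis are independent fair bits, independent of $(w_i)$. Define
\begin{equation}\label{process}
Y^{(i)}_v=\xi_v(w_i).
\end{equation}
The walk $F^{(i)}$ is a linear analogue of the least-recently-used stack model
for memory references \citep{cd1973}. It is close to the $q$-analogue of the
Tsetlin library of \citet{brown2000}, in which the vector moved to the front is
drawn from a fixed distribution rather than by its depth.

Two facts will be used repeatedly. First, for all $s\ge0$,
\begin{equation}\label{counter}
F^{(i-1)}_s+\langle w_i\rangle=F^{(i)}_{s+\one\{D_i>s\}}.
\end{equation}
Starting from $s=0$, this gives
\begin{equation}\label{maxD}
\dim\langle w_1,\dots,w_n\rangle\le\max_{i\le n}D_i.
\end{equation}
Second, the dynamics commutes with the linear automorphisms of $\F^\infty$.
These act transitively on flags, and those that fix a flag act transitively on
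its vectors of any given depth. We refer to this fact as \emph{symmetry}. It
shows that the law of $Y$ does not depend on $F^{(0)}$, and hence that $Y$ is
stationary when the $D_i$ are identically distributed.

A process of low rank can conceal a parity constraint. For $B\subset V$ with
$|B|\ge2$, let $Y^B$ be obtained from $Y$ by replacing, at every time, the
coordinate $\max B$ with the sum of the other coordinates in $B$.

\begin{lemma}\label{lem:hide}
Let $Y$ be as in Theorem~\ref{thm:rank} and let $2\le k\le d$. Let $P$ and $P_B$
be the laws of the first $n$ terms of $Y$ and of $Y^B$, and let $\bar P$ be the
average of $P_B$ over the sets of size $k$. Then, for every $r$,
\[
\|P-\bar P\|_{\rm TV}\le\P(\dim C_n>r)+2^{r/2}\binom dk^{-1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $C_n$. The conditional law of $Y^B$ has density
$|C_n|\,\one\{\sum_{v\in B}Y_v^{(1:n)}=0\}$ with respect to that of $Y$. For
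$B\ne B'$, the sums over $B$ and over $B'$ are independent and uniform on $C_n$.
The average of the densities therefore has mean $1$ and variance at most
$|C_n|/\binom dk$. Apply the Cauchy--Schwarz inequality and average over $C_n$.
\end{proof}

To show that the example cannot be improved, we use the following auxiliary
bound. It is also proved in the Appendix.

\begin{proposition}\label{prop:freq}
Let $a>0$ and $0<\kappa<1/2$. There is $\gamma>0$ such that
\[
\P\Bigl(\max_{j\le M}\Bigl|\frac1n\sum_{i=1}^nf_j(X^{(i)})\Bigr|>n^{-\gamma}\Bigr)
\longrightarrow0,
\]
uniformly over $d$, over processes in $\F^d$ with $\alpha(\ell)\le\ell^{-a}$,
and over functions $f_1,\dots,f_M\colon\F^d\to[-1,1]$ with $\E f_j(X^{(i)})=0$
for all $i,j$ and $\log M\le\kappa a\log^2n$.
\end{proposition}

\begin{remark}
The constant $1/2$ in Theorem~\ref{thm:rank} is optimal, even under
$\alpha$-mixing. Suppose that the observations are uniform, that $\kappa<1/2$
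and that $d\ge d_0=\lfloor\kappa a\log^2n\rfloor$. Apply
Proposition~\ref{prop:freq} to the $2^{d_0}-1$ nonconstant characters of the
first $d_0$ coordinates. With probability tending to one, none of them is
constant on the sample, so the rank is at least $d_0$.
\end{remark}

\section{The graph's estimator and the limits of its consistency}

Let $\widehat\pi$ be the empirical distribution of $X^{(1)},\dots,X^{(n)}$ and
let $\widehat H$ denote entropy under $\widehat\pi$. For a graph $G$ on $V$ with
neighborhoods $G(v)$, the maximized log pseudo-likelihood is
$\log\widehat L(G)=-n\sum_v\widehat H(v|G(v))$. The estimator of \citet{ls2023}
is
\begin{equation}\label{estimator}
\widehat G\in\underset{G}{\arg\max}\;
\Bigl\{\log\widehat L(G)-\lambda_n\sum_{v\in V}2^{|G(v)|}\Bigr\},
\end{equation}
with ties broken in any way. We write $\widehat G_m$ when the maximum is
restricted to graphs of degree at most $m$. From now on $d$ depends on $n$, and
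inequalities between the parameters are required only for large $n$. An
estimator is \emph{uniformly consistent} if the supremum over
$\mathcal C_a(d,\Delta,\theta)$ of its probability of differing from $G^*$ tends
to zero.

Our first theorem concerns all estimators.

\begin{theorem}\label{thm:size}
Fix $a>0$, $\theta\in(0,1)$ and $\kappa>0$, and let $1\le\Delta<d$ depend on $n$.
\begin{enumerate}
\item[(a)] If $\kappa>1/2$ and $\log\binom d{\Delta+1}\ge\kappa a\log^2n$, then
every estimator $\widetilde G$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal C_a(d,\Delta,\theta)}
\P(\widetilde G\ne G^*)\ge\frac12 .
\]
The supremum can be restricted to processes with $\rho(\ell)\le\ell^{-a}$, and
further to stationary ones if $\kappa>0.58$.
\item[(b)] If $\kappa<1/2$, $\log\binom d{\Delta+1}\le\kappa a\log^2n$ and
$\Delta=o(\log n)$, then $\widehat G_\Delta$ with
$\lambda_n=\theta n2^{-\Delta-1}$ is uniformly consistent.
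\end{enumerate}
\end{theorem}

Let $n^*$ be the least sample size for which some estimator has error
probability at most $1/3$ throughout $\mathcal C_a(d,\Delta,\theta)$. Suppose
that $d\to\infty$ and $\Delta=o(\log d)$. Then
$\log\binom d{\Delta+1}\sim(\Delta+1)\log d$ and
$\Delta=o(\sqrt{\Delta\log d})$. Since the minimax error is nonincreasing in
$n$, Theorem~\ref{thm:size} gives
\[
\log n^*\sim\sqrt{2(\Delta+1)(\log d)/a}.
\]
If only stationary processes are allowed, the ratio of the left side to the
right side has all its limit points in $[0.92,1]$.

Our second theorem concerns the estimator \eqref{estimator} itself, with no
restriction on the candidate graphs.

\begin{theorem}\label{thm:penalty}
Fix $a>0$, $\theta\in(0,1)$, $\Delta\ge1$ and $\kappa>0$. Assume that
$\lambda_n\ge1$ and that $s_n=\log(n/\lambda_n)\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa>1/2$ and $s_n\log d\ge\kappa a\log^2n$, then there are
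processes with uniform marginals and $\rho(\ell)\le\ell^{-a}$ for which
$\P(\widehat G\ne G^*)\to1$. They can be taken stationary if $\kappa>0.58$.
\item[(b)] If $\kappa<1/2$, there is $\gamma_0=\gamma_0(a,\kappa)>0$ such that
$\widehat G$ is uniformly consistent whenever $s_n\log d\le\kappa a\log^2n$ and
$s_n\le\gamma_0\log n$.
\end{enumerate}
\end{theorem}

Take $d=\lfloor n^b\rfloor$. For $\lambda_n=c\log n$ we have $s_n\sim\log n$, so
$\widehat G$ is inconsistent for every $c$ if $b>a/2$. It is inconsistent even
for stationary processes if $b>0.58a$. Next, let $\gamma^*(b)$ be the supremum
of the $\gamma\in(0,1]$ for which $\lambda_n=n^{1-\gamma}$ is uniformly
consistent. Part (a) gives $\gamma^*(b)\le a/(2b)$. For each $\kappa<1/2$, part
(b) gives $\gamma^*(b)\ge\kappa a/b$ when $b$ is large. Hence
\[
\lim_{b\to\infty}b\,\gamma^*(b)=\frac a2 .
\]

Both consistency statements rely on one deterministic lemma.

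\begin{lemma}\label{lem:det}
Let $\pi\in\mathcal M(d,\Delta,\theta)$, $m\ge\Delta$ and $0<\epsilon\le1/e$.
Suppose that $|\widehat\pi(x_U)-\pi(x_U)|\le\epsilon$ for all configurations on
all sets $U$ with $|U|\le m+1$, and that
\[
2^{m+3}\epsilon\log(1/\epsilon)<\lambda_n/n\le\theta2^{-\Delta-1}.
\]
Then $\widehat G_m=G^*$.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_n/n$. By \eqref{gap}, the value of $H(v|W)+\lambda2^{|W|}$
at any $W\ne G^*(v)$ exceeds its value at $G^*(v)$ by at least
$\min\{\lambda,\theta-\lambda2^\Delta\}=\lambda$. On $[0,1]$, the function
$-x\log x$ changes by at most $\epsilon\log(1/\epsilon)$ when $x$ changes by at
most $\epsilon$. Hence, for $|W|\le m$,
\[
|\widehat H(v|W)-H(v|W)|\le2^{m+2}\epsilon\log(1/\epsilon)<\lambda/2.
\]
So, for every $v$, the set $G^*(v)$ is the unique minimizer of
$\widehat H(v|W)+\lambda2^{|W|}$ among the sets of size at most $m$. Summing
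over $v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Case (a), impossibility.} Take $Y$ from Theorem~\ref{thm:rank} with a
constant $\kappa'\in(1/2,\kappa)$, choosing $\kappa'=0.58$ for the stationary
statement. Let $k=\Delta+1$. Lemma~\ref{lem:hide} with $r=\kappa'a\log^2n$ gives
$\|P-\bar P\|_{\rm TV}\to0$.

Flip all entries of $Y$ and of $Y^B$ independently with probability
$(1-\vartheta^{1/k})/2$. This preserves the bound on $\rho$ and stationarity, and
it does not increase the total variation distance. The marginal distributions
become the uniform distribution and the distribution $\pi_B$ of \eqref{parity}.
Let $Q$ and $Q_B$ be the laws of the resulting samples, and let $A$ be the event
that $\widetilde G$ is empty. Then
\[
Q(A^c)+\binom dk^{-1}\sum_{|B|=k}Q_B(A)\ge1-\|P-\bar P\|_{\rm TV}\to1 .
\]
Each of the two terms on the left is at most the worst-case error probability.

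\medskip\noindent
\emph{Case (b), consistency.} The number of configurations $x_U$ with
$|U|\le\Delta+1$ is at most $M=3^{\Delta+1}\binom d{\Delta+1}$, and
$\log M\le(\kappa+o(1))a\log^2n$. Apply Proposition~\ref{prop:freq}, with a
constant between $\kappa$ and $1/2$, to their centered indicators. With
probability tending to one, all their frequencies are accurate to within
$\epsilon=n^{-\gamma}$. As $2^\Delta=n^{o(1)}$, Lemma~\ref{lem:det} applies with
$m=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
\emph{Case (a), overfitting.} Take $Y$ and $\kappa'$ as in the previous proof,
without noise, and let $k=\lfloor s_n\rfloor$. Then $k\to\infty$ and
$k\le\log n$. Also $d\ge n^{\kappa a}$, and
\[
\log\binom dk\ge k\log d-k\log k\ge(\kappa-o(1))a\log^2n .
\]
By Lemma~\ref{lem:hide}, $\|P-\bar P\|_{\rm TV}\to0$. The graph of $Y$ is empty.
It therefore suffices to show that, with $P_B$-probability tending to one
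uniformly in $B$, the empty graph is not a maximizer in \eqref{estimator}.

Under $P_B$ we have $\widehat H(v|B\setminus\{v\})=0$ for all $v\in B$. Passing
from the empty graph to the clique on $B$ thus increases the criterion by
\[
n\sum_{v\in B}\widehat H(v|\emptyset)-\lambda_nk(2^{k-1}-1)
\;>\;nk\Bigl(\frac1k\sum_{v\in B}\widehat H(v|\emptyset)-\frac12\Bigr).
\]
Each single trajectory of $Y^B$ has the law of $Y_1^{(1:n)}$. Its empirical mean
has expectation $1/2$ and, by the bound on $\rho$, variance tending to zero.
Hence $\E[1-\widehat H(v|\emptyset)]\to0$. By Markov's inequality, the right
side of the display is positive with probability tending to one.

\medskip\noindent
\emph{Case (b), consistency.} Suppose that a maximizer in \eqref{estimator} has a
vertex of degree $k\ge1$. Deleting one edge at this vertex lowers
$\log\widehat L$ by at most $2n$ and lowers the penalty by at least
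$\lambda_n2^{k-1}$. Therefore $k\le m:=\lfloor s_n\rfloor+2$, and it is enough
to consider $\widehat G_m$.

There are at most $M=(3d)^{m+1}$ configurations $x_U$ with $|U|\le m+1$. Since
$s_n\to\infty$ and $s_n\le\log n$, we have $\log M\le(\kappa+o(1))a\log^2n$. Let
$\gamma$ be given by Proposition~\ref{prop:freq} for the constant
$(\kappa+1/2)/2$, and put $\gamma_0=\gamma/3$ and $\epsilon=n^{-\gamma}$. Then
\[
2^{m+3}\epsilon\log(1/\epsilon)\,\frac n{\lambda_n}
\le32\cdot2^{2s_n}n^{-\gamma}\gamma\log n\to0,
\]
while $\lambda_n/n\to0$ and $m\to\infty$. Lemma~\ref{lem:det} completes the
proof.
\end{proof}

\begin{remark}
The failure of $c\log n$ is caused by the dependence. Suppose that the data are
independent, that $d\le n^b$ and that $\Delta,\theta$ are fixed. For
$U=W\cup G^*(v)$,
\[
n\bigl[\widehat H(v|G^*(v))-\widehat H(v|W)\bigr]
\le\log\prod_{i=1}^n\frac{\widehat\pi(X_v^{(i)}|X_U^{(i)})}{\pi(X_v^{(i)}|X_U^{(i)})}.
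\]
Given $X_U^{(1:n)}$, the product has expectation at most $(n+1)^{2^{|U|}}$, which
bounds the number of conditional types. By Markov's inequality and a union
bound, with probability tending to one the left side is at most
$C2^{|W|}\log n$ for all $v$ and $W$, where $C=C(b,\Delta)$. If $c>2C$, then
$G^*(v)$ beats every set of larger size. Every other $W\ne G^*(v)$ has at most
$\Delta$ elements and omits a neighbor, so it is excluded by \eqref{gap} and
Hoeffding's inequality.
\end{remark}

\section*{Discussion}

Under polynomial strong mixing, a sample of length $n$ can carry only about
$\frac a2\log^2n$ independent linear constraints. This quantity governs both of
our thresholds. It must exceed $(\Delta+1)\log d$ for the graph to be
recoverable. For the global estimator it must also exceed $s_n\log d$, because
$s_n=\log(n/\lambda_n)$ is essentially the largest degree that the penalty
permits. A logarithmic penalty permits degrees close to $\log n$, and for this
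reason it already fails in polynomial dimension.

Some questions remain open. For stationary processes we have placed the critical
value of $\kappa$ only between $0.5$ and $0.58$. We have not determined
$\gamma^*(b)$ for a fixed $b$, nor whether a logarithmic penalty is consistent
for small $b$. Finally, for $\Delta\ge2$ the distributions \eqref{parity} have
interactions of higher order, so the factor $\Delta+1$ need not be the right one
for pairwise models.

\section*{Appendix}

\subsection*{The mixing rate of the process \eqref{process}}

Let $\cF_i=\sigma(w_1,\dots,w_i)$, and fix times $0\le\tau<N$. Call
$i\in(\tau,N]$ \emph{new} if $w_i\notin\langle w_{\tau+1},\dots,w_{i-1}\rangle$.
Let $e_1,e_2,\dots$ be the vectors drawn at the new times, and put
$S_j=\langle e_1,\dots,e_j\rangle$ and $S_0=\{0\}$. The \emph{record} of time $i$
is the word ``new'' if $i$ is new, and otherwise the list of coordinates of $w_i$
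in the basis $e_1,e_2,\dots$. Let $\cR$ be generated by the records of the times
in $(\tau,N]$. If $j$ new times precede $i$, then by \eqref{counter} we have
$S_j=F_j^{(i-1)}$, and $i$ is new exactly when $D_i>j$.

\begin{lemma}\label{lem:records}
The $\sigma$-fields $\cR$ and $\cF_\tau$ are independent. Let $i$ be the
$(j+1)$-th new time. Given $\cF_\tau$, $\cR$ and $e_1,\dots,e_j$, the vector
$e_{j+1}$ is obtained by drawing $D$ from the law of $D_i$ conditioned on
$D_i>j$, and then a uniform vector of depth $D$ in $F^{(i-1)}$.
\end{lemma}

\begin{proof}
Consider any time $i$ preceded by $j$ new times. By \eqref{counter}, the
subspaces $F_1^{(i-1)},\dots,F_j^{(i-1)}$ are the spans
$\langle w_{i'},\dots,w_{i-1}\rangle$ with $\tau<i'<i$. In the basis
$e_1,\dots,e_j$ they are therefore determined by the earlier records. So the law
of the record of time $i$ given $\cF_{i-1}$ depends only on the earlier records.

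It follows that the probability of a path $(w_{\tau+1},\dots,w_N)$ given
$\cF_\tau$ is a product of two factors. The first depends only on the records.
The second is the product, over the new times $i$, of the probability of $w_i$
given $\cF_{i-1}$ and given that $i$ is new. For fixed records, the second factor
sums to one over the choices of the new vectors. Both claims follow.
\end{proof}

For $s\ge1$ and $j\ge0$ define
\[
\sigma_j(s)=\dim\bigl(F_s^{(\tau)}+S_j\bigr),\qquad
K(s,j)=\sup\,\E\bigl[2^{(s+j)/2-\sigma_j(s)}\,\big|\,\cF_\tau,\cR\bigr].
\]
The supremum is over $\tau$, $N$ and the atoms of the conditioning on which there
are at least $j$ new times. Since $\sigma_j(s)\ge\max\{s,j\}$,
\begin{equation}\label{trivial}
K(s,j)\le2^{-|s-j|/2}.
\end{equation}
Let $h(\ell,s)$ be the supremum of $\P(y\in F_s^{(m+\ell-1)}\,|\,\cF_m)$ over
$m$, over $y\ne0$ and over the atoms of $\cF_m$.

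The next bound does not involve $d$. The step that reduces $d$ vectors to a
single one is a form of the majorization principle of \citet{herz1970}.

\begin{lemma}\label{lem:rho}
For all $d$, $\ell$ and $s_0$, the process \eqref{process} satisfies
\[
\rho(\ell)\le h(\ell,s_0)^{1/2}+\sqrt2\sum_{s>s_0}\sum_{j\ge0}K(s,j).
\]
\end{lemma}

\begin{proof}
Let $\tau=m+\ell-1$. It suffices to bound $|\Cov(f,g)|$ when $f$ is a function of
$Y^{(1:m)}$, $g$ is a function of $Y^{(\tau+1:N)}$ and $\E f^2=\E g^2=1$. For a
binary vector $z$ with one entry for each new time, write $e(z)=\sum_jz_je_j$.

For $\mathbf y=(y_1,\dots,y_d)\in(\F^\infty)^d$ put
\[
\hat f(\mathbf y)=\E\bigl[f\,(-1)^{\sum_v\xi_v(y_v)}\,\big|\,\cF_N\bigr],
\]
and define $\hat g$ in the same way. The function $\hat f$ is $\cF_m$-measurable.
The function $\hat g$ vanishes unless $\mathbf y=(e(z^1),\dots,e(z^d))$ for some
$z^1,\dots,z^d$, and as a function of $(z^1,\dots,z^d)$ it is $\cR$-measurable.
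Indeed, given $\cF_N$ the $\xi_v(e_j)$ are independent fair bits, and
$Y^{(\tau+1:N)}$ is computed from them by means of the records. In particular
$\hat f(0)$ and $\hat g(0)$ are independent, with means $\E f$ and $\E g$.
Parseval's identity gives
\[
\Cov(f,g)=\E\sum_{\mathbf y\ne0}\hat f(\mathbf y)\hat g(\mathbf y).
\]
Let $\phi(y)$ be the $\ell^2$ norm of $\hat f$ on the set of $\mathbf y$ whose
first nonzero entry is $y$. Let $\chi(z)$ be the $\ell^2$ norm of $\hat g$ on the
set of $\mathbf y$ whose first nonzero entry is $e(z)$. Then $\phi$ is
$\cF_m$-measurable, $\chi$ is $\cR$-measurable, $\E\|\phi\|_2^2\le1$ and
$\E\|\chi\|_2^2\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{onevector}
|\Cov(f,g)|\le\E\sum_{z\ne0}\phi(e(z))\chi(z).
\end{equation}
The map $z\mapsto e(z)$ is injective. Hence the terms with
$e(z)\in F_{s_0}^{(\tau)}$ contribute at most
\[
\Bigl(\E\sum_{y\ne0}\phi(y)^2\,\one\{y\in F_{s_0}^{(\tau)}\}\Bigr)^{1/2}
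\le h(\ell,s_0)^{1/2}.
\]

For the remaining terms, work conditionally on $\cF_\tau$ and $\cR$. Suppose that
the last nonzero entry of $z$ has index $j+1$. By Lemma~\ref{lem:records}, given
$e_1,\dots,e_j$ the law of $e_{j+1}$ is invariant under translation by $S_j$, and
so is the law of $e(z)$. A coset of $S_j$ has $2^j$ points, of which at most
$|F_s^{(\tau)}\cap S_j|=2^{s+j-\sigma_j(s)}$ lie in $F_s^{(\tau)}$. Therefore
\[
\P\bigl(e(z)\in F_s^{(\tau)}\,\big|\,\cF_\tau,\cR\bigr)\le2^{(s-j)/2}K(s,j).
\]
Automorphisms do not change the records. By symmetry, the $2^{s-1}$ vectors $y$ of
depth $s$ in $F^{(\tau)}$ are thus equally likely values of $e(z)$, and for each
of them
\[
\P(e(z)=y\,|\,\cF_\tau,\cR)\le2\cdot2^{-(s+j)/2}K(s,j).
\]
The sum of $\phi$ over these $y$ is at most $2^{(s-1)/2}\|\phi\|_2$. The sum of
$\chi$ over the $2^j$ vectors $z$ with last index $j+1$ is at most
$2^{j/2}\|\chi\|_2$. So the pair $(s,j)$ contributes at most
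$\sqrt2K(s,j)\,\E[\|\phi\|_2\|\chi\|_2]\le\sqrt2K(s,j)$ to \eqref{onevector}.
\end{proof}

\begin{lemma}\label{lem:rate}
Suppose that there are $\beta,\nu>0$ for which the following hold as
$s\to\infty$.
\begin{enumerate}
\item[(H1)] $\sup_jK(s,j)\le2^{-(\beta-o(1))\sqrt s}$.
\item[(H2)] There are integers $L_s\le2^{(\nu+o(1))\sqrt s}$ such that, from any
time and any flag, any given nonzero vector attains a depth greater than $s$
within $L_s$ steps with probability at least $1/2$.
\end{enumerate}
Then $\rho(\ell)\le\ell^{-\beta/\nu+o(1)}$ as $\ell\to\infty$, uniformly in $d$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and put
\[
s_0=\bigl\lfloor((1-2\eta)\nu^{-1}\log\ell)^2\bigr\rfloor,\qquad
s_1=\bigl\lfloor((1-\eta)\nu^{-1}\log\ell)^2\bigr\rfloor.
\]
Let $\tau=m+\ell-1$. By (H2), the depth of $y$ stays at most $s_1$ throughout
$[m,\tau]$ with conditional probability at most
$2^{-\lfloor(\ell-1)/L_{s_1}\rfloor}$, and $L_{s_1}\le\ell^{1-\eta+o(1)}$.
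Otherwise, let $i$ be the first time in $[m,\tau]$ at which $y$ has a depth
$s>s_1$. By symmetry, given $\cF_i$ all $2^{s-1}$ vectors of depth $s$ are equally
likely to belong to $F_{s_0}^{(\tau)}$. This subspace has $2^{s_0}$ elements, so
the probability is at most $2^{s_0-s_1}$. Thus $h(\ell,s_0)$ decays faster than
any power of $\ell$.

Using (H1) for $j\le2s$ and \eqref{trivial} for $j>2s$, we get
\[
\sum_{s>s_0}\sum_jK(s,j)\le2^{-(\beta-o(1))\sqrt{s_0}}
=\ell^{-(1-2\eta)\beta/\nu+o(1)}.
\]
Apply Lemma~\ref{lem:rho} and let $\eta\to0$.
\end{proof}

To check (H2) we need the dynamics of the depth $s$ of a fixed vector $y$. At time
$i$ the depth is unchanged if $D_i<s$, and it increases by one if $D_i>s$. If
$D_i=s$, then $y-w_i$ is uniform on $F_{s-1}^{(i-1)}$, so the new depth $s'$
satisfies
\begin{equation}\label{drop}
\P(s'\le s-x)=2^{-x},\qquad 0\le x<s.
\end{equation}

We now make two choices of the variables $D_i$. The first is deterministic.

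\begin{lemma}\label{lem:ruler}
Let $a'>0$. For $q\ge0$ put $t_q=\lceil a'q\rceil+t_*$, where the integer $t_*$ is
so large that $\sum_q(t_q+1)2^{-t_q}\le1/2$. Put $r_q=t_0+\dots+t_q$ and
$r_{-1}=0$. Let $D_i=r_q$, where $2^q$ is the largest power of two dividing $i$.
Then (H1) and (H2) hold with $\beta=\sqrt{2a'}$ and $\nu=\sqrt{2/a'}$.
\end{lemma}

\begin{proof}
We have $r_q\sim a'q^2/2$, that is, $q\sim\nu\sqrt{r_q}$.

\emph{Condition (H1).} A \emph{counter} starts at time $\tau$ and increases by one
at each later time $i$ at which $D_i$ exceeds its value. By \eqref{counter},
$\sigma=\sigma_j(s)$ is the value of the counter started from $s$ at the time
$\tau+L$ when the counter started from $0$ reaches $j$. A counter with value in
$[r_{q-1},r_q)$ moves at the next multiple of $2^q$.

Let $T$ be the continuous convex function with $T(0)=0$ and slope $2^q$ on
$[r_{q-1},r_q]$. A counter waits at most $T(x+1)-T(x)$ steps at the value $x$, so
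$L\le T(\sigma+1)-T(s)$. The counter started from $0$ waits exactly that long,
except at the values $r_{q-1}$ with $q\ge1$, where it may save $2^{q-1}$ steps.
Its total saving before it reaches $j$ is at most $T(j+1)-T(j)$. Since
$j\le\sigma$, convexity gives
\[
T(s)+T(j)\le T(\sigma+1)+T(j+1)-T(j)\le T(\sigma+2).
\]
With $u=(s+j)/2$, it follows that $2T(u)\le T(\sigma+2)$.

For large $s$, write $u=r_q+x$ with $q\ge0$ and $0\le x<t_{q+1}$, and put
\[
\bar t=2^{-q-1}T(r_q)=\sum_{q'\le q}t_{q'}2^{q'-q-1}.
\]
Then $\bar t\le t_q$ and $\bar t=a'q+O(1)$. On $[u,u+\bar t]$ the slope of $T$ is
$2^{q+1}$, except on a final part of length at most $x$, where it is $2^{q+2}$.
Therefore
\[
T(u+\bar t)-T(u)\le2^{q+1}(\bar t+x)=T(u).
\]
Hence $\sigma+2\ge u+\bar t$ and $K(s,j)\le2^{2-\bar t}$. If $|s-j|\le s^{3/4}$,
then $\bar t\sim a'\nu\sqrt s=\beta\sqrt s$. For all other $j$ use
\eqref{trivial}.

\emph{Condition (H2).} While the depth lies in $(r_{q-1},r_q]$, it changes only at
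multiples of $2^q$. At such a time it increases by one, unless both it and $D_i$
equal $r_q$. Call the latter event a \emph{trial}. Within $t_q$ multiples of
$2^q$, either the depth exceeds $r_q$ or a trial occurs.

By \eqref{drop}, a trial leaves the depth at $r_q$ with probability $1/2$. In that
case the next multiple of $2^q$, being a multiple of $2^{q+1}$, carries it above
$r_q$. A trial lowers the depth to $r_{q-1}$ or less with probability at most
$2^{-t_q}$. Considering the first $t_q$ trials, we see that the depth exceeds
$r_q$ within $(t_q^2+1)2^q$ steps, except with probability at most
$(t_q+1)2^{-t_q}$. Summing over the levels, from any initial depth it exceeds
$r_q$ within $(t_q^2+1)2^{q+1}$ steps with probability at least $1/2$. Take the
least $q$ with $r_q\ge s$.
\end{proof}

The second choice gives a stationary process.

\begin{lemma}\label{lem:iid}
Let $\nu>0$, and let the $D_i$ be independent with
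\[
\P(D_i>s)=u_s:=2^{-\nu(\sqrt{s+s_*}-\sqrt{s_*})},\qquad s\ge0,
\]
where $s_*$ is so large that $u_s\ge\frac34u_{s-1}$ for all $s\ge1$. Then (H2)
holds with this $\nu$, and (H1) holds with $\beta=2c_0/(\nu\ln^22)$ for an
absolute constant $c_0>0.419$.
\end{lemma}

\begin{proof}
\emph{Condition (H1).} Work conditionally on $\cF_\tau$ and $\cR$, and write
$\sigma_j=\sigma_j(s)$ and $x_j=\sigma_j-j$. By Lemma~\ref{lem:records} and
\eqref{counter}, $(x_j)$ is a Markov chain started from $s$. It stays in place
with probability $u_{\sigma_j}/u_j$, and otherwise it decreases by one. The number
of stays in the first $j$ steps is $N_j=\sigma_j-s$, and
\[
2^{(s+j)/2-\sigma_j}=2^{-(x_j+N_j)/2}.
\]
Let $m=\lfloor s^{3/4}\rfloor$ and $t=2\sqrt{s-m}/(\nu\ln2)$. If $x_j=x\le m$, then
$j\ge s-m$, and by concavity of the square root the probability of staying is at
least $e^{-x/t}$. Define
\[
\omega(y)=\max\Bigl\{\frac1{\sqrt2},\ \frac{1-e^{-y}}{1-e^{-y}/\sqrt2}\Bigr\}\le1,
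\qquad \Phi(x)=\prod_{k=1}^{\min\{x,m\}}\omega(k/t)\ \ge\ 2^{-x/2}.
\]
We claim that $2^{-N_j/2}\Phi(x_j)$ is a supermartingale. This is clear at $x=0$
and at $x>m$. At $1\le x\le m$, if the probability of staying is $p$, one step
multiplies it on average by $p/\sqrt2+(1-p)/\omega(x/t)$. This expression
decreases in $p$ and is at most $1$ at $p=e^{-x/t}$, which proves the claim.

The function $-\ln\omega$ is bounded, nonincreasing and integrable, and both $t$
and $m/t$ tend to infinity. Hence, for all $j$,
\[
K(s,j)\le\Phi(s)=e^{-(c_0+o(1))t},\qquad c_0=-\int_0^\infty\ln\omega(y)\,dy .
\]
This is (H1). The two terms in the definition of $\omega$ agree at
$e^{-y}=2-\sqrt2$. Expanding the logarithms gives
\[
c_0=\frac{\ln2}2\,\ln\frac1{2-\sqrt2}
+\sum_{k\ge1}\frac{(2-\sqrt2)^k-(\sqrt2-1)^k}{k^2}.
\]
All terms are positive. Keeping $k\le4$, we obtain
\[
c_0>0.1853+0.1715+0.0428+0.0144+0.0055>0.419.
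\]

\emph{Condition (H2).} The mean decrease in \eqref{drop} is at most one. So at a
depth $x\le s$ the mean increment in one step is at least
$u_x-(u_{x-1}-u_x)\ge u_{x-1}/2\ge u_s/2$. The depth never increases by more than
one in a step. By optional stopping, the mean time to exceed $s$ is at most
$2s/u_s$, and we can take $L_s=\lceil4s/u_s\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For general $\kappa>1/2$, use Lemma~\ref{lem:ruler} with $a<a'<2\kappa a$. Then
$\beta/\nu=a'>a$ and $\nu^{-2}=a'/2<\kappa a$. For the stationary statement, use
Lemma~\ref{lem:iid} with $\nu^{-2}=0.575a<\kappa a$. Then
$\beta/\nu=1.15\,c_0a/\ln^22>a$, because $1.15\,c_0>0.4818$ and $\ln^22<0.4805$.

In both cases Lemma~\ref{lem:rate} gives an integer $\ell_0$, not depending on
$d$, such that $\rho(\ell)\le\ell^{-a}$ for $\ell\ge\ell_0$. The required process
is the subsequence $\{Y^{(\ell_0i)}\colon i\ge1\}$, which is stationary in the
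second case. Its coefficient at lag $\ell$ is at most
$\rho(\ell_0\ell)\le\ell^{-a}$, and its terms are uniform because $w_i\ne0$. This
is (i).

Let $C_n$ be the image of the linear map
$\xi\mapsto(\xi(w_{\ell_0i}))_{i\le n}$. Then (ii) holds, and by \eqref{maxD} we
have $\dim C_n\le\max_{i\le\ell_0n}D_i$. In the first case this maximum is
$r_{\lfloor\log(\ell_0n)\rfloor}\sim\nu^{-2}\log^2n$. In the second it exceeds
$\kappa a\log^2n$ with probability at most
$\ell_0n\cdot n^{-\nu\sqrt{\kappa a}+o(1)}\to0$. This proves (iii).
\end{proof}

\subsection*{The bound on empirical frequencies}

We use two inequalities. Let $R$ and $R'$ be random vectors in a Euclidean space,
each taking finitely many values, whose $\sigma$-fields have strong mixing
coefficient at most $\alpha$. Then
\begin{equation}\label{groth}
|\E\langle R,R'\rangle-\langle\E R,\E R'\rangle|
\le8\alpha\,\max\|R\|_2\,\max\|R'\|_2 .
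\end{equation}
For scalars this is the classical covariance inequality, which holds with the
constant $4$. The vector case follows from Grothendieck's inequality, whose
constant is less than $2$, applied to the matrix
$\P(R=x,R'=y)-\P(R=x)\P(R'=y)$. Such bounds go back to \citet{dp1982}.

Next, for $x,y\ge0$ and $p,t>0$,
\begin{equation}\label{cosh}
\Bigl(\frac{x+y}2\Bigr)^p\le e^{t^2/(2p)}\bigl\{e^{-t}(x^p+y^p)+(xy)^{p/2}\bigr\}.
\end{equation}
To see this, assume that $x\ge y>0$ and write $x=re^s$ and $y=re^{-s}$. If
$s\le t/p$, then $\cosh s\le\cosh(t/p)$. Otherwise
$\cosh s\le e^{s-t/p}\cosh(t/p)$. Finally, $\cosh^p(t/p)\le e^{t^2/(2p)}$.

The proof below uses Cantor-like blocks, as in \citet{mpr2011}.

\begin{proof}[Proof of Proposition~\ref{prop:freq}]
Let $\gamma\in(0,1/6)$ be small and let $n$ be large. Constants $C,C'\ge1$ depend
only on $a$. Put
\[
\epsilon=n^{-2\gamma},\quad\delta=n^{-5\gamma},\quad
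J=\lfloor(1-6\gamma)\log n\rfloor,\quad t=a\ln n,\quad p=\gamma^{-1/2}\ln n.
\]
Let $n_0=n$ and $n_k=\lfloor(1-\delta)n_{k-1}/2\rfloor$. Uniformly in $k\le J$ we
have $n_k=(1+o(1))n2^{-k}$ and $\delta n_k\to\infty$. The block of level $0$ is
$[1,n]$. A block $I$ of level $k-1$ has two children $I'$ and $I''$ of level $k$,
consisting of its first and its last $n_k$ points. They are separated by at least
$\delta n_k$ and at most $2\delta|I|$ points. Let $Z_I\in[-1,1]^M$ be the vector
of averages of the $f_j(X^{(i)})$ over $i\in I$, and put
$T_I=(|Z_I|-\epsilon)_+$ coordinatewise. By convexity,
\begin{equation}\label{children}
T_I\le\tfrac12(T_{I'}+T_{I''})+4\delta .
\end{equation}

\emph{A single coordinate.} Split a block $I$ of level $k$ into its residue
classes modulo $\ell=\lfloor\delta n_k\rfloor$. Each class has at least
$\lfloor1/\delta\rfloor$ points. Within a class, the conditional mean of
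$f_j(X^{(i)})$ given the earlier terms has $L^1$ norm at most $4\alpha(\ell)$.
After these conditional means are subtracted, Azuma's inequality applies to the
remaining martingale differences, which are bounded by $2$. Averaging over the
classes by convexity, we get
\[
\E(|Z_{I,j}|-\epsilon/2)_+\le4\alpha(\ell)+4e^{-\lfloor1/\delta\rfloor\epsilon^2/32}.
\]
As $\epsilon^2/\delta=n^\gamma$, Markov's inequality yields
\begin{equation}\label{single}
\P(T_{I,j}>0)\le q_k:=C\epsilon^{-1}(\delta n_k)^{-a}.
\end{equation}

\emph{Truncation.} Put $z_J=M$ and
$z_{k-1}=11\,\delta^{-1}e^{t^2/(2p)}q_kz_k$. At level $J$ let $U_I=T_I$. For a
block $I$ of level $k-1$ let $\bar U_I=(U_{I'}+U_{I''})/2$ and
\[
U_I=\min\{T_I,\bar U_I\}\,\one\{\|\bar U_I\|_p^p\le z_{k-1}\},
\]
where the minimum is coordinatewise. At every level $k$, the vector $U_I$ depends
only on the observations in $I$ and satisfies $0\le U_I\le T_I$ and
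$\|U_I\|_p^p\le z_k$.

For children of level $k$, the vectors $U_{I'}^{p/2}$ and $U_{I''}^{p/2}$ thus
have Euclidean norm at most $z_k^{1/2}$. By \eqref{single} and the
Cauchy--Schwarz inequality, their means have norm at most $(q_kz_k)^{1/2}$. Now
\eqref{groth} and \eqref{cosh} give
\[
\E\|\bar U_I\|_p^p\le e^{t^2/(2p)}\bigl\{2e^{-t}+q_k+8(\delta n_k)^{-a}\bigr\}z_k
\le\delta z_{k-1}.
\]
So the indicator in the definition of $U_I$ vanishes with probability at most
$\delta$. Together with \eqref{children}, this shows that
$\E\|T_I-U_I\|_\infty$ exceeds the average of the same quantity over the two
children by at most $5\delta$. Consequently
\begin{equation}\label{root}
\E\|Z_{[1,n]}\|_\infty\le\epsilon+5J\delta+z_0^{1/p}.
\end{equation}

\emph{Conclusion.} We have $e^{t^2/(2p)}=n^{a^2\sqrt\gamma/2}$ and
$\sum_{k=1}^J\log n_k=\frac12(1-36\gamma^2+o(1))\log^2n$. Hence
\[
\log z_0\le\bigl\{(\kappa-\tfrac12)a+C'\sqrt\gamma\bigr\}\log^2n.
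\]
Let $\eta=(\frac12-\kappa)a/2$, and choose $\gamma$ so that
$C'\sqrt\gamma\le\eta$ and $2\sqrt\gamma\le\eta$. Then
$z_0^{1/p}\le n^{-\eta\sqrt\gamma}\le\epsilon$. The right side of \eqref{root} is
therefore $o(n^{-\gamma})$, and Markov's inequality finishes the proof.
\end{proof}

\end{document}
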